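# On a fully discrete Lagrange–Newton method with arbitrary order of accuracy for a parabolic boundary control problem with smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study boundary control of the heat equation in any space dimension $n$, with a monotone nonlinear boundary condition, terminal observation, positive control cost and box constraints. Goldberg and Tröltzsch proved local quadratic convergence of the SQP method when its infinite-dimensional subproblems are solved exactly. We construct a finite version of the method. Suppose that the data are of class $C^{s-1,1}$, $s\ge3$, and that the second derivative of the Lagrange function is positive on the critical cone. From a sufficiently close smooth starting point, the iterates then approach the solution of the continuous problem quadratically in the maximum norm, down to a prescribed tolerance $\varepsilon$. The whole run takes $O(\varepsilon^{-(2n+3)(n+4)/(s-2)})$ operations on real numbers and evaluations of the data. For $C^\infty$ data the exponent can thus be made arbitrarily small. Nothing is assumed about the active set. For fixed $n$, the decay of the exponent like $1/s$ is best possible among deterministic methods.

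**AMS subject classification:** 49M15, 49M25, 65Y20

**Keywords:** optimal control, semilinear parabolic equation, SQP method, two-level method, semialgebraic splines, complexity

## 1 Introduction

The local theory of Lagrange–Newton–SQP methods in function spaces goes back to Alt [1]. For the boundary control problem stated below, Goldberg and Tröltzsch [11, Theorem 6.1] proved quadratic convergence in the maximum norm. They require coercivity on the subspace of controls that vanish on a strongly active set, and they restrict the subproblems to a neighborhood of the solution. General semilinear equations were treated by Tröltzsch [23] and quasilinear ones by Hoppe and Neitzel [15]. Casas and Mateos [7], [8] obtained quadratic convergence from an $L^2$ neighborhood, assuming positivity on the critical cone and strict complementarity. In finite dimensions, Bonnans [4] had shown that strict complementarity is not needed.

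These function space theorems concern exactly solved subproblems. As observed in [11, Section 7], a computation reproduces the quadratic rate only if the discretization error is squared in every step, which soon makes mesh refinement prohibitive. Raising the polynomial degree is no immediate remedy. Even for smooth data, the optimal control has kinks along the unknown boundary of the active set, and they pass to the state and the adjoint state.

Several techniques reduce this difficulty. We mention the variational discretization of Hinze [14], the third order time discretization of Springer and Vexler [22], and the scheme of Rösch and Wachsmuth [21], which reaches order four for an elliptic problem. Wachsmuth and Wurst [24] proved exponential convergence for planar elliptic boundary control with finitely many switching points. In our problem the boundary of the active set has, in general, positive dimension when $n\ge2$, and no regularity is known for it.

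We show that the quadratic estimate of [11] can be realized by a finite algorithm whose order of accuracy is limited only by the smoothness of the data. For data of class $C^{s-1,1}$, under positivity on the critical cone and from a close smooth starting point, Theorem 6.1 gives iterates $w_k=(y_k,p_k,u_k)$ with

$$\|w_{k+1}-\bar w\|_W\le c_N\|w_k-\bar w\|_W^2+Ch^{(s-2)/(n+4)},\qquad W=C(\bar Q)^2\times L^\infty(\Sigma).$$

The total cost is $O(h^{-2n-3})$ operations for every $s$, including the solution of all differential equations. Neither strict complementarity nor any other property of the active set is used.

We need smoother data than [11], and Section 7 shows that such cost bounds are impossible without smoothness. The hidden constants are very large, so the result concerns complexity and is not a proposal for a practical code.

The proof has two parts. First, a two-level iteration ensures that every iterate arises from piecewise constant functions and the data by a *bounded* number of projections, nonlinearities and heat potentials. Treating a coarse and a fine part differently is the idea of multigrid methods of the second kind, see Hackbusch [12] and Kelley and Sachs [16]. As in [14], the control itself is never discretized.

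Second, such expressions are evaluated to high order by piecewise polynomials on semialgebraic pieces. Near and far interactions are separated as in panel clustering [13]. The approximation of algebraic functions needed here is related in spirit to the parametrizations of Yomdin [25] and of Binyamini and Novikov [3], but we give a direct construction.

The control problem is to *minimize*

$$\varphi(y,u)=\frac12\|y(T)-y_T\|^2_{L^2(\Omega)}+\frac\lambda2\|u\|^2_{L^2(\Sigma)}\tag{1.1}$$

subject to

$$y_t=\Delta y\ \text{ in }Q,\qquad y(0)=y_0\ \text{ in }\Omega,\qquad \partial_ny=b(y)+u\ \text{ on }\Sigma,\tag{1.2}$$

and $u\in U_{ad}=\{u\in L^\infty(\Sigma)\mid u_a\le u\le u_b\}$. Here $\Omega\subset\mathbb R^n$ is a bounded domain with boundary $\Gamma$ and outer normal $\nu$. Further, $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$, $\lambda>0$, and $u_a\le u_b$ are real numbers. For an integer $s\ge3$ we assume:

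**(A$_s$)** The function $b$ is non-increasing and locally of class $C^{s-1,1}$. The functions $y_0,y_T$ are given as compactly supported elements of $C^{s-1,1}(\mathbb R^n)$. The boundary is of class $C^{s-1,1}$ and is given as a finite union of patches $\kappa_i([0,1]^{n-1})$ that overlap in null sets, where the $\kappa_i$ are $C^{s-1,1}$ embeddings. For $n=1$ the patches are the two end points.

An *operation* is an arithmetic operation or comparison of real numbers, the evaluation of an elementary function, or a point evaluation of the data. The available data are $b,b',b''$, the functions $y_0,y_T,\kappa_i$ with their first derivatives, and the starting point.

We write $\|\cdot\|$ for the norm of $L^\infty(\Sigma)$, taking the maximum over components for pairs. The norm and inner product of $L^2(\Sigma)$ are $\|\cdot\|_2$ and $(\cdot,\cdot)$. Throughout,

$$\gamma=\frac1{n+4},\qquad\beta=(s-2)\gamma .$$

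Constants $c$ depend only on the control problem and the reference solution. Constants $C$ and those in $O(\cdot)$ may also depend on $s$ and on other fixed parameters, but never on the mesh size $h$.

## 2 The linearized parabolic system

We use the following known result, see [20] and [11, Lemma 2.1]. Reversing time gives its analogue for backward equations.

**Lemma 2.1** *Let $\omega\in L^\infty(\Sigma)$, $\omega\le0$. The problem $y_t=\Delta y$, $y(0)=y^0$, $\partial_ny=\omega y+g$ has a unique weak solution in $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$, depending continuously on $(y^0,g)\in L^2(\Omega)\times L^2(\Sigma)$. For $y^0\in C(\bar\Omega)$ and $g\in L^{n+2}(\Sigma)$ it is continuous, and*

$$\|y\|_{C(\bar Q)}\le c\,(\|y^0\|_{C(\bar\Omega)}+\|g\|_{L^{n+2}(\Sigma)}).$$

Comparison with the problem for $\omega=0$ and data $|y^0|,|g|$ shows that $c$ does not depend on $\omega$.

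Let $z=(\hat y,\hat p)\in L^\infty(\Sigma)^2$ be a point of linearization. For a control $u$ we define $y=y_z(u)$ and $p=p_z(u)$ by

$$\begin{aligned}y_t&=\Delta y,& y(0)&=y_0,&\partial_ny&=b(\hat y)+b'(\hat y)(y-\hat y)+u,\\ -p_t&=\Delta p,& p(T)&=y(T)-y_T,&\partial_np&=b'(\hat y)p+b''(\hat y)\hat p\,(y-\hat y).\end{aligned}\tag{2.1}$$

**Lemma 2.2** *Fix $\bar z\in L^\infty(\Sigma)^2$ and $\bar u\in U_{ad}$ such that $(\bar y,\bar p)=(y_{\bar z}(\bar u),p_{\bar z}(\bar u))$ has trace $\bar z$. If $d=\|z-\bar z\|\le1$ and $u\in U_{ad}$, then*

$$\begin{aligned}\|(y_{\bar z}(u),p_{\bar z}(u))-(\bar y,\bar p)\|_{C(\bar Q)^2}&\le c\,\|u-\bar u\|,\\ \|(y_z(u),p_z(u))-(y_{\bar z}(u),p_{\bar z}(u))\|_{C(\bar Q)^2}&\le c\,d\,(d+\|u-\bar u\|).\end{aligned}$$

*Proof:* The first estimate follows from Lemma 2.1. Apart from $u$, the boundary terms in (2.1) form the linearization $\Lambda_z$ at $z$ of the locally $C^{1,1}$ map $(y,p)\mapsto(b(y),b'(y)p)$. Taylor's formula gives

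$$|\Lambda_z(x)-\Lambda_{\bar z}(x)|\le c\,d\,(d+|x-\bar z|)$$

pointwise. Insert $x=(y_{\bar z}(u),p_{\bar z}(u))$ and use the first estimate. Then apply Lemma 2.1 with $\omega=b'(\hat y)$, first to the difference of the states and next to that of the adjoint states. □

**The mesh.** Let $1/h\ge2$ be an integer. Divide $[0,T]$ into $h^{-2}$ equal intervals and each parameter cube into cubes of edge $h$. This splits $\Sigma$ into $N=O(h^{-n-1})$ *cells* of diameter $O(h)$ and measure at least $ch^{n+1}$. Affine rescaling of the parameters identifies each cell with $[0,1]^n$. A *grid function* is constant on each cell. The projection $\Pi$ takes cell means in these coordinates.

**Heat potentials.** Let $E(t,x)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$ for $t>0$ and $E=0$ for $t\le0$. With $\vartheta_1=t-t'$, $\vartheta_2=t'-t$ and $\vartheta_3=2T-t-t'$, put

$$\begin{aligned}V_jf(t,x)&=\int_\Sigma E(\vartheta_j,x-x')f(t',x')\,dS\,dt',&&(t,x)\in\bar Q,\\ V_j'f(t,x)&=\int_\Sigma\nu(x)\cdot\nabla E(\vartheta_j,x-x')f(t',x')\,dS\,dt',&&(t,x)\in\Sigma .\end{aligned}$$

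Note that $|\vartheta_j|\ge|t-t'|$. Let $K$ be any of these six operators and $k$ its kernel. Since $|\nu(x)\cdot(x-x')|\le c|x-x'|^2$ on $\Gamma\times\Gamma$, we have for $\vartheta_j>0$

$$|k|\le c\,\vartheta_j^{-n/2}e^{-|x-x'|^2/8\vartheta_j},\qquad\int_\Gamma|k|\,dS(x')\le c\,\vartheta_j^{-1/2}.\tag{2.2}$$

Fix an explicit smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. For $0<\zeta\le1$ the function $E_\zeta=\chi(t/\zeta)E$ satisfies

$$|\partial_t^i\partial_x^\alpha E_\zeta(t,x)|\le c_{i,\alpha}\,(\zeta^{1/2}+|t|^{1/2}+|x|)^{-n-2i-|\alpha|}.\tag{2.3}$$

Let $K^\zeta$ be the operator formed with $E_\zeta$ in place of $E$. By (2.2),

$$|(K-K^\zeta)f|\le c\,\zeta^{1/2}\|f\|,\qquad|K^\zeta f|\le c\,\zeta^{-n/2}\|f\|_{L^1(\Sigma)}\tag{2.4}$$

everywhere. By (2.3), $K^\zeta f$ has Lipschitz constant at most $c\zeta^{-(n+3)/2}\|f\|$. The choice $\zeta=h^{2\gamma}$ therefore yields

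$$\operatorname{osc}_Z Kf\le c\,h^\gamma\|f\|\qquad\text{for every cell }Z.\tag{2.5}$$

For $j=1,2$ and bounded $\omega$, consider the Volterra equation

$$\mu_j=f_j+2\omega V_j\mu_j-2V_j'\mu_j .\tag{2.6}$$

By (2.2), the $i$-th power of $2\omega V_j-2V_j'$ has norm at most $(c(1+\|\omega\|))^i(i!)^{-1/2}$ in $L^\infty(\Sigma)$. Hence (2.6) has a bounded solution operator.

**Lemma 2.3** *Put $Y_1(t)=E(t)*y_0$ and $Y_2(t)=E(2T-t)*y_0-E(T-t)*y_T$, extended continuously to $[0,T]$. Then, for $u\in L^\infty(\Sigma)$,*

$$y_z(u)=Y_1+V_1\mu_1,\qquad p_z(u)=Y_2+V_3\mu_1+V_2\mu_2,\tag{2.7}$$

*where $\mu_1,\mu_2$ solve (2.6) with $\omega=b'(\hat y)$ and*

$$\begin{aligned}f_1&=2\,[\,b(\hat y)+\omega(Y_1-\hat y)+u-\partial_nY_1],\\ f_2&=2\,[\,\omega(Y_2+V_3\mu_1)+b''(\hat y)\hat p\,(Y_1+V_1\mu_1-\hat y)-V_3'\mu_1-\partial_nY_2].\end{aligned}$$

*Proof:* Let $f\in C^1(\bar\Sigma)$ vanish near $t=0$ and $t=T$. By the classical jump relation [10, Chapter 5], $V_1f$ solves the heat equation with initial value zero and normal derivative $\frac12f+V_1'f$. Likewise, $V_2f$ solves the backward equation with terminal value zero and normal derivative $\frac12f+V_2'f$. The function $V_3f$ is smooth across $\Gamma$. It solves the backward equation with terminal value $V_1f(T)$ and normal derivative $V_3'f$.

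By (2.2) and Hölder's inequality, $V_j$ is bounded from $L^{n+2}(\Sigma)$ to $C(\bar Q)$. By Schur's test, $V_j'$ is bounded on $L^{n+2}(\Sigma)$. Density and Lemma 2.1 extend the above statements to all $f\in L^\infty(\Sigma)$ in the weak sense. The functions (2.7) thus satisfy the differential equations and the initial and terminal conditions of (2.1). The boundary conditions are exactly the equations (2.6). □

## 3 Optimality conditions and a relaxation method

Let $P_J$ denote projection onto an interval $J$, and put $U(q)=P_{[u_a,u_b]}(-q/\lambda)$. We fix a triplet $\bar w=(\bar y,\bar p,\bar u)$ that satisfies the *first order optimality system*. This consists of (1.2) and

$$-\bar p_t=\Delta\bar p,\qquad\bar p(T)=\bar y(T)-y_T,\qquad\partial_n\bar p=b'(\bar y)\bar p,\qquad\bar u=U(\bar p).\tag{3.1}$$

Lemma 2.2 applies with $\bar z=(\bar y,\bar p)|_\Sigma$. On $\Sigma$ we have $p_{\bar z}(u)=\bar p+H(u-\bar u)$ with a linear operator $H$. It is compact on $L^2(\Sigma)$, because the trace is compact from $W(0,T)$ to $L^2(\Sigma)$. With $y_v=y_{\bar z}(\bar u+v)-\bar y$, integration by parts gives

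$$\mathcal B(v):=\lambda\|v\|_2^2+(Hv,v)=\lambda\|v\|_2^2+\|y_v(T)\|^2_{L^2(\Omega)}+\int_\Sigma b''(\bar y)\bar p\,y_v^2\,dS\,dt .$$

This is the second derivative of the Lagrange function in the direction $(y_v,v)$.

The *critical cone* consists of all $v\in L^2(\Sigma)$ with $v\ge0$ where $\bar u=u_a$, $v\le0$ where $\bar u=u_b$, and $v=0$ where $\lambda\bar u+\bar p\ne0$. From now on we assume:

**(SSC)** $\mathcal B(v)>0$ for all $v\ne0$ in the critical cone.

The condition of [11] demands coercivity for all $v$ that vanish where $|\lambda\bar u+\bar p|$ is at least some fixed positive number. It therefore implies (SSC). The next lemma is a standard consequence of (SSC), cf. [5], [9].

**Lemma 3.1** *There are $r,\delta>0$ such that*

$$(\lambda\bar u+\bar p,v)+\mathcal B(v)\ge\delta\|v\|_2^2\qquad\text{for all }v\in U_{ad}-\bar u\text{ with }\|v\|_2\le r.$$

*Proof:* Otherwise there are $t_i\downarrow0$ and unit vectors $v_i\rightharpoonup v$ with $\bar u+t_iv_i\in U_{ad}$ and

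$$t_i^{-1}(\lambda\bar u+\bar p,v_i)+\mathcal B(v_i)<1/i .$$

The functions $(\lambda\bar u+\bar p)v_i$ are nonnegative, and their integrals tend to zero. Hence $v$ is critical. Compactness of $H$ gives $\lambda+(Hv,v)\le0$. Thus $v\ne0$, and $\|v\|_2\le1$ yields $\mathcal B(v)\le0$, a contradiction. □

We now define, on $L^\infty(\Sigma)$,

$$\Psi(q)=\bar p+H(U(q)-\bar u),\qquad F(q)=(1-\alpha)q+\alpha\Psi(q).\tag{3.2}$$

Iterating $F$ averages adjoint states rather than controls, as in dual averaging [18]. The function $\mathcal E$ in the following proof is the Fenchel coupling used in the analysis of such methods, see [17].

**Theorem 3.1** *For every sufficiently small $\alpha>0$ there are $c_0,r_0>0$ and $\theta\in(0,1)$ such that*

$$\|F^i(q)-\bar p\|\le c_0\theta^i\|q-\bar p\|\qquad\text{for all }i\ge0\text{ whenever }\|q-\bar p\|\le r_0.$$

*Proof:* Put $\mathcal A(q)=\|q-\bar p\|_2^2$ and

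$$\mathcal E(q)=\max_{u\in U_{ad}}\Big[(q,\bar u-u)+\frac\lambda2\big(\|\bar u\|_2^2-\|u\|_2^2\big)\Big].$$

The maximum is attained at $u=U(q)$. The $L^2$ gradient of $\mathcal E$ is $\bar u-U(q)$, which has Lipschitz constant $1/\lambda$. Both $\mathcal E$ and its gradient vanish at $\bar p$. Moreover,

$$\mathcal E(q)=(q+\lambda u,\bar u-u)+\frac\lambda2\|u-\bar u\|_2^2,$$

and the first term is nonnegative by the projection inequality. Consequently

$$\frac\lambda2\|u-\bar u\|_2^2\le\mathcal E(q)\le\frac1{2\lambda}\mathcal A(q).$$

Let $\mathcal A(q)\le\lambda^2r^2$ and $v=u-\bar u$. With $c'=\min(1,2\delta/\lambda)$, Lemma 3.1 gives

$$(\Psi(q)-q,\bar u-u)=-(\lambda\bar u+\bar p,v)-\mathcal B(v)-(q+\lambda u,\bar u-u)\le-c'\mathcal E(q).$$

We also have $\|\Psi(q)-q\|_2^2\le c\mathcal A(q)$. The Lipschitz continuity of the gradient of $\mathcal E$ and the convexity of $\mathcal A$ now yield, with some $c''\ge1$,

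$$\begin{aligned}\mathcal E(F(q))&\le(1-c'\alpha)\mathcal E(q)+c''\alpha^2\mathcal A(q),\\ \mathcal A(F(q))&\le(1-\alpha)\mathcal A(q)+c''\alpha\,\mathcal E(q).\end{aligned}$$

For $\alpha\le c'/(2c'')^2$, the function $\mathcal E+\frac{c'}{2c''}\mathcal A$ therefore decreases at least by the factor $1-c'\alpha/2$. It is equivalent to $\mathcal A$. If $r_0$ is small, the iterates $q^i=F^i(q)$ thus stay in the region $\mathcal A\le\lambda^2r^2$, and $\|q^i-\bar p\|_2\le c\,\theta_1^i\|q-\bar p\|$ with some $\theta_1<1$.

Lemma 2.1 and interpolation give $\|Hv\|\le c\|v\|_{L^{n+2}(\Sigma)}\le\frac\lambda2\|v\|+c\|v\|_2$. Hence

$$\|q^{i+1}-\bar p\|\le(1-\alpha/2)\|q^i-\bar p\|+c\,\theta_1^i\|q-\bar p\|.$$

The assertion follows for any $\theta\in(\max(\theta_1,1-\alpha/2),1)$. □

## 4 A two-level iteration

Each application of $F$ nests one more projection into the iterate. To keep the nesting bounded, we update the part that is not a grid function only a bounded number of times. Since we shall apply this to (2.6) as well, we state it abstractly.

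Let $X$ be $L^\infty(\Sigma)$ or $L^\infty(\Sigma)^2$. Let $\Psi:X\to X$ have a fixed point $\bar q$, and put $F=(1-\alpha)I+\alpha\Psi$ with $0<\alpha\le1$. Suppose that, with $c_0\ge1$, $\theta\in(0,1)$ and $0<r_0\le\infty$,

$$\|\Psi(q)-\Psi(q')\|\le c_0\|q-q'\|,\qquad\|(I-\Pi)(\Psi(q)-\Psi(q'))\|\le c_0h^\gamma\|q-q'\|,\tag{4.1}$$

$$\|F^i(q)-\bar q\|\le c_0\theta^i\|q-\bar q\|\qquad\text{if }\|q-\bar q\|\le r_0.\tag{4.2}$$

Instead of $\Psi$, two procedures are available. They return an element $\tilde\Psi(q)\in X$ and a grid function $G(q)$ with

$$\|\tilde\Psi(q)-\Psi(q)\|\le\eta,\qquad\|G(q)-\Pi\Psi(q)\|\le\eta.\tag{4.3}$$

With $L=\lceil\log^2h\rceil$, one *cycle* $q\mapsto q^+$ is defined by

$$\begin{aligned}&v^0=G(q),\qquad g=\tilde\Psi(q)-v^0,\\&v^{i+1}=(1-\alpha)v^i+\alpha\,G(g+v^i)\quad(0\le i<L),\qquad q^+=g+v^L.\end{aligned}\tag{4.4}$$

All $v^i$ are grid functions. The *two-level iteration* consists of $2s$ consecutive cycles.

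**Lemma 4.1** *There are $c_1\ge1$ and $h_0>0$, depending only on $c_0,\theta,n$, with the following property. Let $h\le h_0$, $\|q^0-\bar q\|\le R$, $\eta\le R$ and $c_1R\le r_0$. Let (4.3) hold whenever the procedures are called within distance $c_1R$ of $\bar q$. Then the two-level iteration started at $q^0$ stays within this distance, and its result $q$ satisfies*

$$\|q-\bar q\|\le h^\beta R+c_1\eta .$$

*Proof:* Consider a cycle that starts at $q$. Put $e=\|q-\bar q\|$, $x^i=g+v^i$ and $e_i=\|x^i-\bar q\|$. Since $x^0=\tilde\Psi(q)$, we have $e_0\le c_0e+\eta$. Further,

$$x^{i+1}-F(x^i)=\alpha\,\big(g+G(x^i)-\Psi(x^i)\big),$$

and the bracket differs from $(I-\Pi)(\Psi(q)-\Psi(x^i))$ by at most $3\eta$. Hence

$$\|x^{i+1}-F(x^i)\|\le c_0h^\gamma e_i+\eta',\qquad\eta'=c_0h^\gamma e+3\eta .$$

Fix $i_0$ with $c_0\theta^{i_0}\le1/4$. As $F$ has Lipschitz constant $c_0$, induction on $l\le i_0$ gives

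$$\|x^{i+l}-F^l(x^i)\|\le c\,(h^\gamma e_i+\eta').$$

For small $h$, (4.2) then yields $e_{i+i_0}\le e_i/2+c\eta'$ and $e_{i+l}\le c(e_i+\eta')$. Thus, with some $c_2\ge1$,

$$e_i\le c_2\big((2^{-i/i_0}+h^\gamma)\,e+\eta\big).$$

For small $h$ this implies $e_L\le h^{\gamma/2}e+c_2\eta$, where $h^{\gamma/2}\le1/2$.

Every cycle therefore starts with $e\le(1+2c_2)R$, and all $e_i$ are at most $c_1R$ with $c_1=c_2(3+4c_2)$. Each estimate uses (4.2) and (4.3) only at earlier points, so their use is justified by induction. After $2s$ cycles the error is at most $h^{\gamma s}R+2c_2\eta$. □

## 5 Evaluation of formulas

Let $y_1,p_1\in C^{s-1,1}([0,T]\times\mathbb R^n)$ be a starting pair. A *formula* is a finite list of functions on $\Sigma$ in which every entry has one of the following forms:

1. a grid function, or one of the data functions $Y_1,Y_2,\partial_nY_1,\partial_nY_2,y_1,p_1$;
2. the sum or product of two earlier entries, or $U(f)$, $b(f)$, $b'(f)$ or $b''(f)$ with an earlier entry $f$;
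3. $Kf$, with an earlier entry $f$ and one of the six potential operators $K$.

A formula is stored by recording its structure and the values of its grid functions. We speak of *bounded formulas* if their lengths and the norms of their grid functions are bounded independently of $h$. They require $O(N)$ real numbers. By induction and (2.5), their entries satisfy

$$\|f\|\le B,\qquad\operatorname{osc}_Zf\le Ch^\gamma\quad\text{for every cell }Z,\tag{5.1}$$

with $B$ independent of $h$.

**Theorem 5.1** *Let $f$ be an entry of a bounded formula. Then $\Pi f$ can be computed with error $O(h^\beta)$ in $O(N^2h^{-1/2})$ operations. The same holds for the values of $V_jf$, $Y_1$ and $Y_2$ at any given point of $\bar Q$.*

The proof needs some preparation. A *spline* on a fixed box in $\mathbb R^d$ consists of a finite family $\mathcal S$ of real polynomials and a table. The table assigns a polynomial $g_\sigma$ to every sign vector $\sigma\in\{-1,0,1\}^{\mathcal S}$ that occurs on the box. The spline equals $g_\sigma$ wherever $\mathcal S$ has the signs $\sigma$.

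For $\tau>0$, we call it a *$\tau$-spline* if $\mathcal S$ has $O(h^{-\tau})$ members, all degrees are bounded independently of $h$, and the coefficients of the $g_\sigma$ are bounded by a fixed power of $1/h$.

A construction is *admissible* if it turns $\tau$-splines into $c\tau$-splines in $O(h^{-c\tau})$ operations, where $c$ depends *only on the dimensions*. The degrees and the hidden constants may grow, as long as they remain independent of $h$.

We use one result from real algebraic geometry [2, Theorem 13.22]. A family of $M$ polynomials of bounded degree in $d$ variables has $O(M^d)$ realizable sign vectors, and these can be listed with $O(M^{d+1})$ arithmetic operations and comparisons.

It follows that sums and products of splines are admissible, since it suffices to unite the families. Projection onto an interval is admissible: we add the differences of all $g_\sigma$ and the two end points. Composition is admissible too: we add all polynomials obtained by inserting the inner pieces into the outer family.

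We also need a standard property of interpolation.

**(I)** Suppose that $|\partial^\alpha\phi|\le C_\alpha h^{-A}$ on $[0,1]^d$ for all multi-indices $\alpha$, with a fixed $A$. Piecewise Lagrange interpolation of fixed degree on a uniform grid of width about $h^\tau$ gives a $\tau$-spline from $O(h^{-d\tau})$ values of $\phi$. If the degree is high enough, the uniform error is of the order of any prescribed power of $h$. Errors in the values are amplified by a bounded factor.

The essential construction is integration. Its limits are zeros of polynomials, and we approximate these first.

**Lemma 5.1** *Let $m\ge1$ and $A,a,\tau>0$. In $O(h^{-\tau})$ operations one can compute a list of $O(h^{-\tau})$ complex polynomials $\psi$ in $\mathbf c=(c_0,\dots,c_{m-1})$ with the following properties. Their degrees are bounded, and their coefficients are bounded by a fixed power of $1/h$. If all $|c_j|\le h^{-A}$ and $\xi^*$ is a zero of*

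$$\phi(\xi)=\xi^m+c_{m-1}\xi^{m-1}+\dots+c_0,$$

*then $|\psi(\mathbf c)-\xi^*|\le h^a$ for some $\psi$ in the list.*

*Proof:* For $m=1$ take $\psi=-c_0$. For $m>1$, apply the assertion to $\phi'/m$, with $a+1$ and $\tau/2$ in place of $a$ and $\tau$. Include the resulting list in the new one.

Let $\Delta$ be the distance from $\xi^*$ to the nearest zero of $\phi'$. Some member $\psi$ of the old list approximates that zero within $h^a/2$. If $|\psi(\mathbf c)-\xi^*|\le h^a$, we are done. Otherwise

$$\Delta\ge h^a/2,\qquad|\psi(\mathbf c)-\xi^*|\le2\Delta .$$

All zeros of $\phi$ and $\phi'$ have modulus at most $2h^{-A}$, and $|\phi'(\xi^*)|\ge\Delta^{m-1}$. Hence $\xi^*-\psi(\mathbf c)$ and $1/\phi'(\xi^*)$ lie in an annulus $h^{A'}\le|\xi|\le h^{-A'}$ with a fixed $A'$.

Put $\epsilon=h^{\tau/10}/(4m)$. Square grids on dyadic annuli give a set $\Xi$ of $O(\epsilon^{-2}|\log h|)$ numbers that approximates every point of this annulus with relative error $\epsilon$. For $\omega_1,\omega_2\in\Xi$, define the following polynomials in $\mathbf c$:

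$$\xi_0=\psi(\mathbf c)+\omega_1,\qquad\xi_{i+1}=\xi_i-\omega_2\,\phi(\xi_i).$$

For a suitable pair we have $|\xi_0-\xi^*|\le2\epsilon\Delta$ and $|\omega_2\phi'(\xi^*)-1|\le\epsilon$.

On the disc $|\xi-\xi^*|\le2\epsilon\Delta$, the quotient $\phi'(\xi)/\phi'(\xi^*)$ is a product of $m-1$ factors, each within $2\epsilon$ of one. There we obtain

$$|1-\omega_2\phi'(\xi)|\le(1+2\epsilon)^m-1\le h^{\tau/10}.$$

Thus $|\xi_i-\xi^*|\le h^{i\tau/10}\Delta\le h^a$ for an index $i$ that does not depend on $h$.

Add these $\xi_i$ to the list, for all $\psi,\omega_1,\omega_2$. Their number is $O(h^{-\tau/2}h^{-4\tau/10}\log^2h)=O(h^{-\tau})$. The bounds on degrees and coefficients hold because $i$ is fixed. □

**Lemma 5.2** *Let $d\ge0$ and $a>0$. There is an admissible construction that assigns to a spline $f(x,\xi)$ on $[0,1]^d\times[0,1]$ a spline on $[0,1]^d$ whose $L^1$ distance from $\int_0^1f(\cdot,\xi)\,d\xi$ is $O(h^a)$. For $d=0$ the result is a number.*

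*Proof:* Let the degrees of $f$ be at most $D$, and let $|g_\sigma|\le Ch^{-D}$ on the whole cube. Discard zero members of $\mathcal S$. Scale each other member $S$ by a positive factor so that its largest coefficient has modulus one. By the Remez inequality [6], the subset of the cube where $|S|\le\epsilon$ has measure at most $C\epsilon^{1/D}$.

Outside this subset, $S$ has the same sign as

$$S^\sharp=\xi^{D+1}+S/\epsilon ,$$

which is monic in $\xi$. Replace every $S$ by $S^\sharp$ and keep the table, with $g_\sigma=0$ for new sign vectors. This changes $f$ by $O(h^{-\tau-D}\epsilon^{1/D})$ in $L^1$. Taking for $\epsilon$ a high fixed power of $h$, we make the change $O(h^a)$.

Apply Lemma 5.1 to each $S^\sharp(x,\cdot)$ with accuracy $\epsilon'=h^{a+D+2\tau}$. Take real parts and add the constants $0$ and $1$. We obtain $O(h^{-2\tau})$ real polynomials $\xi_i(x)$ such that, for every $x\in[0,1]^d$, each real zero of each $S^\sharp(x,\cdot)$ lies within $\epsilon'$ of some $\xi_i(x)$.

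The new family consists of the $O(h^{-5\tau})$ polynomials

$$\xi_i(x)-\xi_j(x),\qquad S^\sharp\big(x,\tfrac12(\xi_i(x)+\xi_j(x))\big).$$

Their signs determine which $\xi_i(x)$ lie in $[0,1]$ and how these are ordered. For consecutive distinct values $\xi_i(x)<\xi_j(x)$, they also determine the sign vector $\sigma_{ij}$ of the $S^\sharp$ at the midpoint. To each sign vector of the new family we assign the polynomial

$$\sum\int_{\xi_i(x)}^{\xi_j(x)}g_{\sigma_{ij}}(x,\xi)\,d\xi,$$

with one term for each interval of this partition of $[0,1]$.

No $S^\sharp(x,\cdot)$ vanishes in $(\xi_i(x)+\epsilon',\xi_j(x)-\epsilon')$, since such a zero would force another $\xi_l(x)$ strictly between $\xi_i(x)$ and $\xi_j(x)$. The integrand is therefore correct outside a set of length $O(h^{-2\tau}\epsilon')$. The resulting error is $O(h^a)$ for every $x$. Degrees and coefficients are bounded as required. The table is built with a number of operations that is polynomial in $h^{-\tau}$, with an exponent depending only on $d$. □

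*Proof of Theorem 5.1:* Put $\zeta=h^{2\beta}$ and $a=(n+1)(1+\beta)$. We say that $\tilde f$ *represents* an entry $f$ if it is a spline on each cell, $|\tilde f|\le B$, and $|f-\tilde f|\le Ch^\beta$ outside a subset of $\Sigma$ of measure $O(h^a)$. The lower bound on the measure of a cell and (2.4) then give

$$|\Pi(f-\tilde f)|\le Ch^\beta,\qquad|K(f-\tilde f)|\le C(h^\beta+\zeta^{1/2}+\zeta^{-n/2}h^a)\le Ch^\beta\tag{5.2}$$

everywhere. The cell means of $\tilde f$ are obtained within $O(h^\beta)$ by $n$ applications of Lemma 5.2.

We claim that, *for every $\tau>0$, each entry is represented by cellwise $\tau$-splines that can be computed in $O(N^2h^{-\tau})$ operations.* With $\tau$ small, this proves the assertion on $\Pi f$.

We argue by induction along the formula. For the earlier entries we use the claim with $\tau'=\tau/c$, where $c$ is large and depends only on $n$. Each new spline is finally projected onto $[-B,B]$, which does not increase its pointwise error.

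*Entries of type 1.* Grid functions represent themselves. The functions $Y_j$ and $\nabla Y_j$ have bounded weak derivatives $\partial_t^i\partial_x^\alpha$ for $2i+|\alpha|\le s-1$. On each patch, all data functions thus have bounded derivatives up to order $\lfloor(s-1)/2\rfloor\ge\beta$. One interpolating polynomial per cell has error $O(h^\beta)$.

The nodal values involve integrals $\int E(1,\xi)\phi(x+\sqrt t\,\xi)\,d\xi$, where $\phi$ is $y_0$, $y_T$ or one of their first derivatives. We use a composite quadrature rule of order $s-1$, with step about $h^\gamma$, on the cube $|\xi|_\infty\le|\log h|$. It has error $O(h^\beta)$ and $O(h^{-1})$ nodes. The total cost is $O(Nh^{-1})=O(N^2)$. This also proves the assertion on point values of $Y_j$.

*Entries of type 2.* Sums, products and $U$ are applied directly to the representatives. Now consider $b^{(i)}(f)$ with $i\le2$. We know the mean of $f$ on a cell $Z$ within $O(h^\beta)$, and $\beta\ge\gamma$. By (5.1) we can therefore specify an interval $J$ of length $Ch^\gamma$ that contains $f(Z)$.

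Let $\phi$ be the polynomial of degree $s-3$ that interpolates $b^{(i)}$ at equidistant points of $J$. Its error on $J$ is $O(h^{\gamma(s-2)})=O(h^\beta)$. As $b^{(i)}$ is locally Lipschitz, the functions $\phi(P_J\tilde f)$ represent $b^{(i)}(f)$.

*Entries of type 3.* By (5.2) it suffices to approximate $K\tilde f$. On each cell $Z$, replace the patch map, the normal and the surface element by interpolating polynomials with error $O(h^{s-1})$. Denote the first of these by $\kappa_Z$. In cell coordinates, its derivatives of positive order are $O(h)$. Replace also $E$ by $E_\zeta$, and call the resulting operator $\tilde K$. By (2.3), (2.4) and $(n+3)\beta\le s-1$,

$$\|(K-\tilde K)\tilde f\|\le C\big(\zeta^{1/2}+h^{s-1}\zeta^{-(n+2)/2}\big)\le Ch^\beta .$$

Next we approximate the kernel. Start with a box $[-\varrho^2,\varrho^2]\times[-\varrho,\varrho]^n$ that contains all arguments of $E_\zeta$, and halve $\varrho$ until $\varrho^2\le\zeta$. This takes $O(|\log h|)$ steps, and $E_\zeta$ vanishes on the last box. The difference of two consecutive boxes is a union of a fixed number of boxes. After rescaling these to the unit cube, (2.3) bounds all derivatives of $E_\zeta$ and $\nabla E_\zeta$ by $C_\alpha\zeta^{-(n+1)/2}$. By (I), both functions are uniformly approximated by $2\tau'$-splines, up to any prescribed power of $h$.

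For a pair of cells $Z,Z'$, insert the polynomial map $(\vartheta_j,\kappa_Z-\kappa_{Z'})$ into these splines. Multiply by $\tilde f|_{Z'}$ and the remaining polynomial factors, and apply Lemma 5.2 $n$ times. With $O(h^{-c'\tau'})$ operations, $c'=c'(n)$, and up to any prescribed power of $h$, we obtain either of the following:

(a) a $c'\tau'$-spline that approximates $\tilde K(1_{Z'}\tilde f)$ on $Z$ in $L^1([0,1]^n)$;

(b) the value of $\tilde K(1_{Z'}\tilde f)$ at a given point of $Z$, by fixing this point before integrating.

Summing (a) over all $Z'$ would produce too many pieces. We call $Z'$ *near* $Z$ if their centers satisfy $|t-t'|^{1/2}+|x-x'|\le c_\Gamma h$. The constant $c_\Gamma$ is chosen so large that, for all other pairs,

$$|t-t'|^{1/2}+|\kappa_Z-\kappa_{Z'}|\ge h\qquad\text{throughout }Z\times Z'.\tag{5.3}$$

Since the patch maps are bi-Lipschitz, each cell has a bounded number of near cells. For these we use (a) with accuracy $h^{a+\beta}$. By Chebyshev's inequality, the error is $O(h^\beta)$ outside a subset of $Z$ of relative measure $O(h^a)$.

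Let $\phi_Z$ be the total contribution of all other cells to $\tilde K\tilde f$ on $Z$. In cell coordinates, differentiating $\vartheta_j$ gives a factor $O(h^2)$, and differentiating $\kappa_Z$ gives a factor $O(h)$. From (2.3), (5.3) and $|\vartheta_j|\ge|t-t'|$ we conclude that

$$|\partial^\alpha\phi_Z|\le C_\alpha h^{-n-1}\qquad\text{for all }\alpha .$$

Hence (I) approximates $\phi_Z$ uniformly within $O(h^\beta)$ by a single $\tau'$-spline. Each of its $O(h^{-n\tau'})$ nodal values is a sum of at most $N$ numbers (b), which we compute with accuracy $h^{\beta+n+1}$.

Adding the near and far parts gives a $\tau$-spline on each cell, at a total cost of $O(N^2h^{-\tau})$. The claim is proved. Finally, the value $V_jf(t,x)$ at a point of $\bar Q$ is obtained from (5.2) and the computation (b), with $x$ in place of $\kappa_Z$. □

## 6 The fully discrete SQP method

The SQP subproblem at $z=(\hat y,\hat p)$ is

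$$(QP_z)\qquad\varphi(y,u)+\frac12\int_\Sigma b''(\hat y)\hat p\,(y-\hat y)^2\,dS\,dt=\min!\qquad y=y_z(u),\quad u\in U_{ad}.$$

Up to an additive constant, this is the subproblem of [11], without the restriction to a neighborhood of $\bar u$. Its stationary controls are the functions $U(q)$ with

$$q=p_z(U(q))\quad\text{on }\Sigma.\tag{6.1}$$

We first treat the linear system (2.1). A *call* means one computation of cell means by Theorem 5.1. In this section $h$ is always assumed to be sufficiently small.

**Lemma 6.1** *Let $\hat y,\hat p,u$ be entries of a bounded formula. With $O(L)$ calls, it can be extended to a bounded formula with entries $\tilde\mu_1,\tilde\mu_2$ such that the functions $\tilde y_z(u),\tilde p_z(u)$ formed from them by (2.7) satisfy*

$$\|(\tilde y_z(u),\tilde p_z(u))-(y_z(u),p_z(u))\|_{C(\bar Q)^2}\le Ch^\beta .$$

*Proof:* To solve (2.6), take $X=L^\infty(\Sigma)^2$, $\alpha=1$ and

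$$\mu(q)=f_j+2\omega q_1-2q_2,\qquad\Psi(q)=(V_j\mu(q),V_j'\mu(q)).$$

Condition (4.1) follows from (2.2) and (2.5). Condition (4.2), with $r_0=\infty$, follows from the bound stated after (2.6). We start at $q^0=0$ with a fixed bound $R\ge\max(1,\|\bar q\|)$. We take $\tilde\Psi=\Psi$, and $G(q)$ is the vector of computed cell means of $\Psi(q)$.

During a cycle (4.4), we keep only the entries that lead to $g$ and the current $v^i$. Those created to compute $G(g+v^i)$ are discarded at once. Each of the $2s$ cycles therefore adds a bounded number of entries. The grid functions have a fixed bound as long as the iterates stay in the ball of Lemma 4.1 and $\eta\le1$. For these bounds, Theorem 5.1 gives (4.3) with $\eta=Ch^\beta$.

Lemma 4.1 now yields $\|\mu(q)-\mu_j\|\le Ch^\beta$. We apply this with $j=1$, and then with $j=2$ and $\tilde\mu_1$ in place of $\mu_1$ in $f_2$. The solution operator of (2.6) and the potentials are bounded, so the assertion follows. □

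Fix $\alpha$ as in Theorem 3.1. The *discrete SQP step at $z$* applies the two-level iteration to (6.1), with

$$q^0=\hat p,\qquad\tilde\Psi(q)=\tilde p_z(U(q))|_\Sigma,$$

and with $G(q)$ the computed cell means of $\tilde\Psi(q)$. From the result $q$ it forms $w^+=(y^+,p^+,u^+)$, where

$$y^+=\tilde y_z(U(q)),\qquad p^+=\tilde p_z(U(q)),\qquad u^+=U(p^+|_\Sigma).$$

**Lemma 6.2** *There are $\rho_0\in(0,1]$ and $c_*\ge1$, independent of $s$, $h$ and the formula, with the following property. Let $z$ be given by a bounded formula, and let $d=\|z-\bar z\|\le\rho_0$. Then the step at $z$ takes $O(L^2)$ calls, yields a bounded formula, and*

$$\|w^+-\bar w\|_W\le c_*d^2+Ch^\beta .$$

*Proof:* We compare with the map $\Psi$ of (3.2), which is used only in the analysis. By Lemma 2.3, $Hv=V_3\mu_1+V_2\mu_2$ with densities of norm at most $c\|v\|$. Hence (2.2) and (2.5) give (4.1), and Theorem 3.1 gives (4.2). The formulas stay bounded as in the preceding proof.

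By Lemmas 2.2 and 6.1 and Theorem 5.1, condition (4.3) holds within distance $c_1R$ of $\bar p$ with

$$\eta=c\,d\,(d+c_1R/\lambda)+C_1h^\beta .$$

Here $C_1$ does not depend on $R\le1$. Choose $R=d+C_1h^\beta$. For small $\rho_0$ and $h$ we have $\eta\le R\le1$ and $c_1R\le r_0$. Moreover, $\eta\le cd^2+Ch^\beta$.

Lemma 4.1 gives $\|q-\bar p\|\le cd^2+Ch^\beta$, and a bound of the same form follows for $\|U(q)-\bar u\|$. Lemmas 2.2 and 6.1 transfer it to $y^+$ and $p^+$, and then to $u^+$. □

The number of steps grows as $h\to0$, so the formulas must be shortened from time to time. We replace an iterate by its cell means as long as this does not spoil the quadratic rate.

Write $z_k=(y_k,p_k)|_\Sigma$, and let $z^\circ$ denote the computed cell means of a pair $z$. Put $\sigma=h^{\gamma/2}$ and $\ell=\lceil\log_2(4s)\rceil$. Starting with $k=1$, the method runs as follows.

**Phase I.** Perform the step at $z_k^\circ$. Let $w'$ be its result and $z'$ the corresponding pair of traces. If $\|(z')^\circ-z_k^\circ\|>5\sigma$, set $w_{k+1}=w'$, increase $k$ and repeat. Otherwise discard $w'$ and pass to Phase II.

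**Phase II.** Perform $\ell$ further steps, each at the current $z_k$ itself, and stop.

**Theorem 6.1** *Assume (A$_s$), and let $\bar w$ satisfy the first order optimality system and (SSC). There are $\rho,c_N>0$, independent of $s$ and $h$, with the following property. Let $w_1=(y_1,p_1,u_1)$ satisfy $y_1,p_1\in C^{s-1,1}([0,T]\times\mathbb R^n)$ and $\|w_1-\bar w\|_W\le\rho$. For all sufficiently small $h$, the method stops at an index $k_*=O(\log|\log h|)$, the computed controls belong to $U_{ad}$, and*

$$\|w_{k+1}-\bar w\|_W\le c_N\|w_k-\bar w\|_W^2+Ch^{(s-2)/(n+4)}\qquad(1\le k<k_*),\tag{6.2}$$

$$\|w_{k_*}-\bar w\|_W\le Ch^{(s-2)/(n+4)}.\tag{6.3}$$

*The whole run takes $O(h^{-2n-3})$ operations. Each iterate is stored by $O(h^{-n-1})$ real numbers. It can be evaluated at any given point with error $O(h^{(s-2)/(n+4)})$ in $O(h^{-2n-3})$ operations.*

*Proof:* We may assume $c_*\rho_0\le1/4$. Put

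$$c_N=4c_*,\qquad\rho=\min\{\rho_0/2,\ 1/(8c_N)\},\qquad d_k=\|z_k-\bar z\|.$$

Every formula in the run results from at most $\ell+1$ consecutive steps that start at grid functions or at $z_1$. As long as all steps are taken within distance $\rho_0$ of $\bar z$, the formulas are thus bounded uniformly in $k$. Lemma 6.2 then holds with a common remainder $\varepsilon_h=Ch^\beta$.

By (5.1) and Theorem 5.1, all pairs that occur satisfy $\|z^\circ-z\|\le Ch^\gamma$. For small $h$ we therefore have

$$\|z^\circ-z\|\le\sigma,\qquad4\varepsilon_h\le\sigma\le\rho,\qquad11c_N\sigma\le h^{\gamma/4}.$$

Suppose that $d_k\le\rho$ in Phase I. Then $\|z_k^\circ-\bar z\|\le d_k+\sigma\le\rho_0$, and

$$\|w'-\bar w\|_W\le c_*(d_k+\sigma)^2+\varepsilon_h\le d_k/4+\sigma/2 .$$

The tested quantity thus differs from $d_k$ by at most $d_k/4+3\sigma$. If $w'$ is accepted, it follows that $d_k>\sigma$. If it is discarded, it follows that $d_k\le11\sigma$.

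An accepted step consequently satisfies

$$\|w_{k+1}-\bar w\|_W\le c_Nd_k^2+\varepsilon_h .\tag{6.4}$$

In Phase II, (6.4) follows directly from Lemma 6.2. In both phases $d_{k+1}\le\rho/8+\varepsilon_h\le\rho$. By induction all steps are well defined, and (6.2) holds.

Since $c_Nd_k\le1/8$ and $c_N\varepsilon_h\le1/8$, induction on $i\ge1$ in (6.4) gives

$$c_N\|w_{k+i}-\bar w\|_W\le(c_Nd_k)^{2^i}+2c_N\varepsilon_h .\tag{6.5}$$

Acceptance requires $d_k>\sigma$, so Phase I ends after $O(\log|\log h|)$ steps. At that moment $c_Nd_k\le h^{\gamma/4}$. As $2^\ell\ge4s$, we have $(c_Nd_k)^{2^\ell}\le h^\beta$, and (6.5) yields (6.3).

There are $O(L^2\log|\log h|)$ calls, each of cost $O(N^2h^{-1/2})=O(h^{-2n-5/2})$. The remaining work is $O(N)$ per call. This proves the operation count. The last two assertions follow from the boundedness of the formulas, (2.7) and Theorem 5.1. □

Choosing $h$ proportional to $\varepsilon^{1/\beta}$, we obtain:

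**Corollary 6.1** *Under the assumptions of Theorem 6.1, and for every sufficiently small $\varepsilon>0$, iterates with*

$$\|w_{k+1}-\bar w\|_W\le c_N\|w_k-\bar w\|_W^2+\varepsilon,\qquad\|w_{k_*}-\bar w\|_W\le\varepsilon$$

*are computed in $O(\varepsilon^{-(2n+3)(n+4)/(s-2)})$ operations. If the data, the patch maps and the starting pair are of class $C^\infty$, then for every $\tau>0$ a suitable choice of $s$ gives the cost $O(\varepsilon^{-\tau})$.*

**Remark 6.1** The discrete step meets the accuracy requirement of [11, Section 7], up to the final tolerance. Indeed, let $q$ solve (6.1) exactly, with $\|q-\bar p\|\le r_0$, and let $d=\|z-\bar z\|$. With $i_0$ as in Lemma 4.1, Theorem 3.1 and Lemma 2.2 give

$$\tfrac34\|q-\bar p\|\le\|F^{i_0}(q)-q\|\le c\|F(q)-q\|\le c\,d\,(d+\|q-\bar p\|).$$

For small $d$, the associated stationary triplet of $(QP_z)$ is therefore within $cd^2$ of $\bar w$. This recovers the quadratic estimate of [11, Theorem 6.1]. It also shows that $w^+$ lies within $cd^2+Ch^\beta$ of this triplet.

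## 7 A lower bound for the cost

Besides the data and the starting pair, the method uses only finitely many numerical parameters: $\alpha$, the degrees in Section 5, and upper bounds for the constants appearing there. For fixed geometry, $T$, $\lambda$, control bounds and $s$, these parameters and all our estimates depend only on bounds for the data, their supports and the starting pair, and on the numbers $r,\delta$ of Lemma 3.1.

For $b=0$ one may take $\delta=\lambda$ and any $r$. Corollary 6.1 therefore holds uniformly, with $w_1=0$, on the following class when its radius is small. The lower bound is an instance of Bakhvalov's classical argument, see [19].

**Proposition 7.1** *Let $b=0$, $y_T=0$, $[u_a,u_b]=[0,1]$ and $x_0\in\Omega$. Let $y_0$ range over the nonnegative functions supported in $\Omega$ that lie in a fixed ball around zero in $C^{s-1,1}(\mathbb R^n)$. Suppose that a deterministic algorithm uses point values of $y_0$ and its derivatives, and always returns $\bar y(T,x_0)$ with error at most $\varepsilon$. For small $\varepsilon$, it needs at least $c\,\varepsilon^{-n/s}$ evaluations in the worst case, with $c>0$ independent of $\varepsilon$ and of the algorithm.*

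*Proof:* For $u=0$ the state and the adjoint state are nonnegative. Hence $\bar u=0$ satisfies (3.1), and it is the unique solution by strict convexity. Fix a closed cube in $\Omega$. The Neumann heat kernel is continuous and positive, so $\bar y(T,x_0)\ge c\int y_0\,dx$ for all $y_0\ge0$ supported in this cube.

Suppose that the algorithm uses $M$ points when $y_0=0$. Divide the cube into at least $2(M+1)$ and at most $2^{n+1}(M+1)$ congruent subcubes. At least half of them have none of these points in their interior. In each such subcube, place a rescaled copy of a fixed smooth nonnegative bump, with height a small multiple of $(M+1)^{-s/n}$.

The sum of these bumps belongs to the class, and its integral is at least $c(M+1)^{-s/n}$. The algorithm cannot distinguish it from zero. Therefore $2\varepsilon\ge c(M+1)^{-s/n}$. □

For fixed $n$, the best possible exponent of the cost thus decays exactly like $1/s$, although the optimal control may have kinks for every $s$. We do not claim that the factor $(2n+3)(n+4)$ is sharp. The degrees in Section 5 grow very rapidly with $s$, and the method has not been implemented.
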